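# Learnability of Expressions over Monoids Is Undecidable, Unless DNF Is Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà, Tesson and Thérien proposed to explain the cost of learning expressions over a finite monoid by the algebraic structure of the monoid. We prove a limit on any such explanation. Unless DNF formulas are learnable in polynomial time from Membership and Equivalence queries, no algorithm can tell from the multiplication table of a finite monoid whether its expressions are (nonproperly) learnable in polynomial time from Evaluation and Equivalence queries. This holds already for aperiodic monoids.

We also give negative answers to their questions on preservation. Polynomial-time learnability from Evaluation queries alone is preserved neither by submonoids nor by morphic images, and this needs no assumption. With both types of queries, the same holds under the assumption on DNF. With Equivalence queries alone, preservation by morphic images fails if a known candidate weak pseudorandom function is hard to learn.

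## 1 Introduction

One way to understand what makes functions hard to learn is to classify a whole family of learning problems, each defined by a finite object. Dalmau's dichotomy for quantified boolean formulas is an example [Dal99]; see [tC26] for recent work in that direction.

Gavaldà, Tesson and Thérien [GTT06] began such a classification for finite monoids. The target is an expression, that is, a product of variables and constants over a fixed monoid. They found learning algorithms for nilpotent groups, some solvable groups and the aperiodic monoids in **DA**, and proved cryptographic hardness for nonsolvable groups. The project was continued for boolean programs in [GT09].

These results suggest that the learnable monoids form a recognizable algebraic class, perhaps a pseudo-variety. In [GTT06], learnability is shown to be preserved by direct products and, for Equivalence queries alone, by submonoids. The remaining cases of submonoids and morphic images are left open.

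We show that, under a standard assumption, the classification cannot be completed by any effective criterion. Learning is always nonproper and in polynomial time. When both Evaluation and Equivalence queries are allowed, we prove:

- From a finite set of tiles $\tau$ one can compute an aperiodic monoid $M_\tau$. If $\tau$ does not tile the plane, expressions over $M_\tau$ are learnable. If it does, they are at least as hard to learn as DNF formulas (Theorem 15).
- Hence, unless DNF is learnable from Membership and Equivalence queries, learnability of expressions over a given aperiodic monoid is undecidable (Corollary 16).

On preservation, we prove:

- There is a monoid that is learnable from Evaluation queries alone and has a submonoid, which is also a morphic image, requiring $n^{\Omega(\log n)}$ such queries for expressions of length $O(n)$. This is unconditional (Theorem 20).
- With both types of queries, a learnable aperiodic monoid can have a submonoid and morphic image that is as hard as DNF (Theorem 18).
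- With Equivalence queries alone, a learnable monoid can have a morphic image that is as hard as a candidate weak pseudorandom function of [BIP+18] (Proposition 21).

The assumption on DNF is well supported. If one-way functions exist, Membership queries do not help to PAC-learn DNF [AK95]. In turn, PAC-learning DNF is hard assuming local pseudorandom generators of polynomial stretch [DV21], or a subexponential form of the LWE assumption [Var26]. Some assumption is necessary for undecidability. If P = NP, then circuits, and hence expressions over every monoid, are learnable from Equivalence queries [BCG+96].

Earlier undecidability results for learnability, such as [Car21, Ste22], concern classes presented by arbitrary programs. Our classes are presented by finite tables, and each is identifiable from polynomially many Equivalence queries, so only the running time is in question. Closer in spirit is the work of Larrauri [Lar25]. He uses tilings to show that one cannot decide whether certain specific algorithms solve a given promise constraint satisfaction problem. Our theorem concerns the existence of any efficient algorithm.

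The monoid $M_\tau$ works as a lock. A typical target contains two expressions. The value of the first is always shown. The second computes a monotone DNF, whose value is shown only when the first opens the lock. One way to open it is to supply an input in a prescribed format, and on such inputs monotone DNF can simulate general DNF. Restricting useful queries by a public check is an idea from [AK95]. The other way is to exhibit a *fault* in the first expression by marking three variables. This gives free access to the monotone DNF, which is then easy to learn. We arrange that fault-free expressions with arbitrarily many variables exist exactly when $\tau$ tiles the plane.

The main difficulty is that the learner cannot mark constants. Any number of constants may lie between two variables, so successive variables need not correspond to adjacent columns of a tiling. We therefore force the expression to run a binary counter, which at some moment selects exactly the columns that the learner can inspect. On its own this would take exponential length. The reversible pebble game [Ben89, LTV98] reduces the length to a polynomial.

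Section 2 fixes the model and states the known results we use. Section 3 gives general constructions of learnable monoids. Sections 4 and 5 contain the combinatorial part of the reduction, and Section 6 completes it. Section 7 treats submonoids and morphic images.

## 2 Preliminaries

### 2.1 Algebraic Background and Notation

Apart from free monoids $A^*$, all monoids are finite. The identity is written $e$, and submonoids contain it. A monoid is *aperiodic* if it satisfies $x^t=x^{t+1}$ for some $t$. We write $T_r$ for the monoid of all $r\times r$ upper triangular boolean matrices, with OR as sum and AND as product.

We describe properties of words in first-order logic, using the order on positions and a predicate for each letter. A $\Sigma_2$ sentence is one with quantifier prefix $\exists^*\forall^*$.

**Fact 1** ([PS81]; see [DGK08]). *Given finitely many boolean combinations of $\Sigma_2$ sentences over $A$, one can compute a number $r$ and a morphism $\gamma:A^*\to T_r$ such that the truth of each of them in a word $w$ depends only on $\gamma(w)$.*

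Indeed, a $\Sigma_2$ sentence defines a finite union of languages $A_0^*a_1A_1^*\cdots a_jA_j^*$. Such a union can be found by enumeration, since equality of regular languages is decidable. The natural nondeterministic automata for these languages have upper triangular transition matrices, and $\gamma$ is given by their disjoint union.

### 2.2 The Learning Problem

An *expression* over $M$ is a word over $M\cup\{x_1,\dots,x_n\}$. It computes a function $M^n\to M$. The learner receives $n$ and a bound $m$ on the length of some expression for the target.

An *Evaluation query* returns the value of the target on a chosen assignment. For boolean functions it is called a Membership query. An *Equivalence query* proposes a hypothesis, and returns either Yes or a counterexample with its correct value. Hypotheses may be in any representation that can be evaluated in polynomial time.

A class is *learnable* if a deterministic algorithm identifies every target in time polynomial in $n$ and $m$. Both types of queries are allowed unless we say otherwise. A monoid is learnable if its expressions are. The algorithm and the polynomial may depend on the monoid.

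We often run polynomially many learners *in parallel*, as in [GTT06]. Each runs until it asks an Equivalence query, its final output counting as such a query. We combine their hypotheses, and pass each counterexample to a learner whose hypothesis it refutes. This takes polynomial time. In particular, the direct product of two learnable monoids is learnable.

**Fact 2** ([Ang88]). *Monotone DNF formulas are learnable from Membership and Equivalence queries, in time polynomial in the numbers of variables and terms.*

### 2.3 Tilings and Pebbles

A *tile set* is a finite set $\tau$ with relations $H,V\subseteq\tau\times\tau$. A *$q$-square* is a $q\times q$ matrix of tiles whose horizontally adjacent pairs lie in $H$ and whose vertically adjacent pairs lie in $V$. By compactness, $\tau$ tiles the plane if and only if it has a $q$-square for every $q$.

**Fact 3** ([Ber66]). *It is undecidable whether a tile set tiles the plane.*

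The *reversible pebble game* is played on nodes $1,2,\dots$, all initially empty. A move places or removes a pebble at a node $j$. It is allowed if $j=1$ or node $j-1$ holds a pebble.

**Fact 4** ([Ben89, LTV98]). *A play that never has more than $p$ pebbles on the nodes reaches no node beyond $2^p-1$. An explicit recursive strategy reaches node $2^p-1$ with $p$ pebbles and $O(3^p)$ moves.*

## 3 General Results on Learning Expressions

Our monoids are built from triangular matrices by two constructions.

**Lemma 5.** *The monoid $T_r$ is aperiodic and learnable. Each entry of an expression of length $m$ over $T_r$ is a monotone DNF, with at most $(m+2)^r$ terms, in the entries of the variables.*

*Proof.* Entry $(i,j)$ of a product of $m$ matrices is an OR of ANDs of entries, with one term for each sequence $i=i_0\le\dots\le i_m=j$. There are at most $(m+2)^r$ such sequences. By Fact 2 we can learn all entries in parallel.

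A sequence with at least $r$ steps has a stationary step, which can be repeated or deleted. Hence $T_r$ satisfies $x^r=x^{r+1}$. $\square$

For a chain of submonoids $K_0\subseteq\dots\subseteq K_t$ with $t\ge1$, define the *stack*
$$\mathrm{St}(K_0,\dots,K_t)=\{(a,\ell): 0\le \ell\le t,\ a\in K_\ell\},$$
with product $(a,\ell)(a',\ell')=(aa',\max(\ell,\ell'))$. We call $\ell$ the *level* of $(a,\ell)$. The stack is aperiodic if $K_t$ is.

**Lemma 6.** *If $K_t$ is learnable, then so is $\mathrm{St}(K_0,\dots,K_t)$. The same holds for Evaluation queries alone.*

*Proof.* The level of $E(z)$ is the maximum of the level of $E(e,\dots,e)$ and the levels of the variables occurring in $E$. If $E(e,\dots,e)$ has level $t$, the level is constant. Otherwise, setting $x_i$ to $(e,t)$ and all other variables to the identity shows whether $x_i$ occurs. So $n+1$ queries determine the level everywhere.

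The first component of $E$ is an expression over $K_t$ in the first components of the variables. We can evaluate it anywhere by using elements of level $t$, so the learner for $K_t$ applies. $\square$

The second construction hides information. Let $\varphi$ be any function on $K\times K$. We say that $(K,\varphi)$ is learnable if the class of functions
$$z\mapsto\varphi(E_1(z),E_2(z)),\qquad z\in K^n,$$
is learnable, where $E_1,E_2$ range over expressions over $K$.

**Definition 7.** The monoid $M(K,\varphi)$ is the disjoint union of $K$, $K^2$, $K^3$, the range of $\varphi$, and $\{0\}$. Elements of these five sets have *degree* $0,1,2,3,4$, respectively. Products are defined as follows.

1. If the degrees of the factors add up to at least 4, the product is $0$.
2. An element of degree 3 is unchanged when multiplied on either side by an element of degree 0.
3. In the remaining cases both factors are tuples, and
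$$(a_0,\dots,a_i)(b_0,\dots,b_j)=(a_0,\dots,a_ib_0,\dots,b_j).$$
If the result is a quadruple $(k_0,k_1,k_2,k_3)$, it is replaced by $\varphi(k_1,k_2)$.

The product of tuples of arbitrary length is associative. Our identifications respect it, because multiplication by an element of $K$ does not change the two middle entries of a quadruple. So $M(K,\varphi)$ is a monoid. It is aperiodic if $K$ is, since every element of positive degree has fourth power $0$.

Let $c=(e,e)$, an element of degree 1. If $E_1,E_2$ are expressions over $K$ and every variable occurs in at least one of them, then
$$(cE_1cE_2c)(z)=\begin{cases}\varphi(E_1(z),E_2(z))&\text{if } z\in K^n,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 8.** *If $K$ and $(K,\varphi)$ are learnable, then so is $M(K,\varphi)$. The same holds for Evaluation queries alone.*

*Proof.* Query $(e,\dots,e)$. If the answer is $0$, the target is constantly $0$. Otherwise, changing $x_i$ to $c$ raises the degree of the answer exactly when $x_i$ occurs. So we can find and discard the variables that do not occur.

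If four variables have values outside $K$, the target has value $0$. There are $O(n^3)$ ways to choose at most three variables and give them values outside $K$. Fix one, and let the other variables range over $K$. The degree of the target is now constant, and one query finds it. According to this degree, the restricted target is a tuple of at most three expressions over $K$, a function $\varphi(E_1,E_2)$, or the constant $0$. The expressions involved have length $O(m)$.

Learn all these restrictions in parallel. Every counterexample belongs to exactly one of them. $\square$

## 4 Arrays

Fix a tile set $\tau$. The *pebbles* are a white letter $\circ$, a black letter $\bullet$, and the tiles. Black pebbles and tiles are called *selected*. Words may also contain other letters, which play no role in this section. For a word $Y$, let $s(Y)$ be the minimum of 2 and the number of selected letters in $Y$.

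An *array of width $k$* is a nonempty finite sequence of rows, each a $k$-tuple of words. A row is:

- *tiled* if it contains a tile;
- *counting* if it contains a white pebble but no tile;
- *finished* otherwise.

**Definition 9.** An array of width 4 is *legal* if it satisfies the following rules. Here $R=(W,X,Y,Z)$ denotes a row. Rules R3–R6 apply whenever there is a next row, denoted $R'=(W',X',Y',Z')$.

- **R1.** The first row has no pebble, the last row is finished, and in some row $Y$ contains a pebble.
- **R2.** In every row, any two successive tiles of $WXYZ$, ignoring all other letters, form a pair in $H$.
- **R3.** If exactly one of $Y,Y'$ contains a pebble, then $R$ is finished and both $X$ and $X'$ contain a pebble.
- **R4.** If $R$ is finished, then $R'$ has no selected letter.
- **R5.** If $R$ is counting, then $R'$ has no black pebble, and:
  - (a) if $Z$ contains a white pebble, then $s(Y')=s(Y)$;
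  - (b) if $s(Y)=0<s(Y')$, then $s(Y')=1$ and $s(Z')=0$.
- **R6.** If $R$ is tiled, then $s(Y')=s(Y)$. If in addition $WX$ contains a tile and $Y$ contains exactly one tile $a$, then $Y'$ contains exactly one tile $a'$, and $(a,a')\in V$.

An array of width $k\ge4$ is legal if every way of concatenating its columns into four nonempty blocks of consecutive columns gives a legal array.

**Lemma 10.** *If $\tau$ tiles the plane, then for every $k\ge4$ a legal array of width $k$, containing only pebbles, can be constructed in time polynomial in $k$.*

*Proof.* Let $p=\lceil\log_2(k+1)\rceil$. Take the play from Fact 4 and stop it when node $k$ is first reached. It uses only the nodes $1,\dots,k$, and each of them holds a pebble at some time.

For each $q\le p$, find a $q$-square. This is a search for a walk in a graph on $\tau^q$, so it takes time $k^{O(1)}$ for fixed $\tau$.

Each entry of our array is empty or a single pebble. The first row is empty, and each further row is obtained from the previous one as follows.

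- *After a finished row*, stop if the play is over. Otherwise make all pebbles white and perform the next move, using a white pebble if one is placed.
- *After a counting row*, add one in binary: make the rightmost white pebble black and all pebbles to its right white. Then replace the $q$ black pebbles, from left to right, by the first row of the $q$-square.
- *After a tiled row*, replace the leftmost tile by a black pebble. Replace every other tile by the one below it in the current square.

Each increment is followed by at most $p$ steps of the third kind, after which the selected positions are black again. So there are $O(3^p2^pp)=k^{O(1)}$ rows.

Now group the columns into four blocks. Rules R1, R2 and R4 hold by construction.

For R3, the occupied positions change only after a finished row, and then at a single node $j$. Suppose exactly one of $Y,Y'$ contains a pebble. Then $j$ lies in the third block, and no other node of that block is occupied. Node $j-1$ is occupied in both rows, so it lies in the second block.

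For R5, no black pebble remains after the replacement by tiles. An increment does not change the selection to the left of the rightmost white pebble, which gives (a). That pebble is the only one to become selected, and afterwards nothing to its right is selected, which gives (b).

For R6, the selected positions do not change. If $WX$ contains a tile, then the tile that turns black is not in $Y$. $\square$

For the converse, the entries of the array may be arbitrary words.

**Lemma 11.** *If there is a legal array of width $k\ge 4$, then $\tau$ has a $q$-square with $q\ge\frac12\log_2(k-2)$.*

*Proof.* Call column $j$ *inner* if $3\le j\le k-1$. We apply the rules to an inner column $j$ through the blocks
$$\{1,\dots,j-2\},\quad\{j-1\},\quad\{j\},\quad\{j+1,\dots,k\}.$$

Let $P_i$ be the set of inner columns that contain a pebble in row $i$, and let $p=\max_i|P_i|$. By R1, $P_1$ is empty and some $P_i$ contains $k-1$. By R3, if $j\ge4$ belongs to exactly one of $P_i,P_{i+1}$, then $j-1$ belongs to both.

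Regard column 3 as node 1. We can pass from $P_i$ to $P_{i+1}$ by moves of the pebble game. If removals are done first, at most $p$ pebbles are ever used. Fact 4 gives
$$k-3\le 2^p-1.\tag{2}$$

Let $i_0$ be the first row with $|P_{i_0}|=p$, and write $P_{i_0}=\{j_1<\dots<j_p\}$. Since $P_{i_0-1}\ne P_{i_0}$, row $i_0-1$ is finished by R3. So row $i_0$ has no selected letter by R4. Let $i^*$ be the first finished row after $i_0$, which exists by R1. By R3, $P_i=P_{i_0}$ for $i_0\le i\le i^*$.

**Claim.** For each $0\le t\le p$ there is a row $i_t\in[i_0,i^*]$ without black pebbles, in which each of the columns $j_1,\dots,j_t$ has exactly one selected letter and the columns $j_{t+1},\dots,j_p$ have none.

*Proof of the claim.* Row $i_0$ serves for $t=0$. Suppose we have $i_t$, with $t<p$. In the finished row $i^*$, column $j_{t+1}$ contains a pebble, which must be black. So there is a first row $i+1\in(i_t,i^*]$ in which this column has a selected letter.

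In rows $i_t,\dots,i$, column $j_{t+1}$ contains a white pebble. Each of these rows is therefore counting or tiled. By R5(a) and R6, each of $j_1,\dots,j_t$ still has exactly one selected letter in row $i+1$.

The value of $s$ in column $j_{t+1}$ changes after row $i$. By R6 this row is not tiled, so it is counting. By R5, row $i+1$ has no black pebble, exactly one selected letter in column $j_{t+1}$, and none further right. Take $i_{t+1}=i+1$. $\blacksquare$

We now show by induction on $t$, for $0\le t<p$, that $i_p+t\le i^*$ and that row $i_p+t$ has exactly one tile in each of $j_{t+1},\dots,j_p$. The claim gives this for $t=0$. Such a row is tiled, so it comes strictly before $i^*$. Each of $j_{t+2},\dots,j_p$ has a tile to its left, in column $j_{t+1}$. By R6, each of them has exactly one tile in the next row, and this tile is related to the previous one by $V$.

In all these rows, the columns strictly between two successive members of $P_{i_0}$ contain no pebble. By R2, the tiles in successive columns among $j_{t+1},\dots,j_p$ are therefore related by $H$.

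We have found a correctly tiled triangle of side $p$. It contains a $\lceil p/2\rceil$-square, and (2) completes the proof. $\square$

## 5 Words with Marks

We next encode arrays in words, so that three variables can choose the four blocks. Let
$$A_0=\{\circ,\bullet\}\cup\tau\cup\{\mathtt t,\mathtt f,@,\#\}.$$
The alphabet $A$ consists of the letters of $A_0$, each carrying an arbitrary subset of the *marks* $1,2,3$. We identify $A_0$ with the unmarked letters. A marked letter keeps its role as a pebble, a $\#$, and so on.

A word $w\in A^*$ is *well formed* if no $@$ occurs after a $\#$, and any two successive occurrences of $@$ enclose exactly one letter, which is $\mathtt t$ or $\mathtt f$. This property does not depend on the marks.

The *lines* of $w$ are the factors strictly between successive occurrences of $\#$. The *position* of a mark in a line is that of the first letter of the line carrying it. The word $w$ is *faulty* if at least one of the following holds.

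- **F1.** Mark 1 occurs in $w$, and $w$ has no line or has a line without mark 1.
- **F2.** There are two lines, both containing marks 1 and 2, such that the position of mark 1 is strictly before that of mark 2 in one line and strictly after it in the other.
- **F3.** There is at least one line, and in every line the marks $1,2,3$ occur and have strictly increasing positions. The array of width 4 obtained by cutting each line just before these positions is not legal.

**Lemma 12.** *The properties of being well formed, unmarked and faulty are defined by boolean combinations of $\Sigma_2$ sentences, computable from $\tau$.*

*Proof.* Call a formula *simple* if it is a boolean combination of existential formulas. Quantifying the free variables of a simple formula existentially gives a $\Sigma_2$ sentence. Simple formulas express that:

- two given positions are successive occurrences of $\#$, of $@$, or of tiles;
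- a given line is the first or the last;
- a given position is the position of a given mark in a given line;
- the factor between two given positions contains at least one, or at least two, letters from a given set.

Each of the following properties is therefore $\Sigma_2$, by quantifying the relevant delimiters, positions of marks, and tiles:

- $w$ is not well formed;
- $w$ contains a given mark, has a line, or has a line without a given mark;
- F2 holds;
- in some line the three marks occur at positions that are not strictly increasing;
- some line, cut as in F3, has a pebble in $Y$;
- the first line has a pebble, or the last line is not finished, or some line violates R2;
- two successive lines, cut as in F3, violate one of R3–R6.

The three properties in the lemma are boolean combinations of these. $\square$

A *pattern* is a word $\Pi$ over $A\cup\{x_1,\dots,x_n\}$. For $w=(w_1,\dots,w_n)\in(A^*)^n$, we write $\Pi(w)$ for the result of substituting $w_i$ for each $x_i$.

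**Lemma 13.** *Suppose $\tau$ tiles the plane. For $n\ge3$ one can construct, in time polynomial in $n$, an unmarked pattern $\Pi_n$ containing all $n$ variables, such that for every $w\in(A^*)^n$:*

*a) $\Pi_n(w)$ is well formed if and only if each $w_i$ is a single, possibly marked, letter $\mathtt t$ or $\mathtt f$;*

*b) if $\Pi_n(w)$ is well formed, then it is not faulty.*

*Proof.* Take the array of width $n+1$ from Lemma 10. Write each row $(u_1,\dots,u_{n+1})$ as $u_1x_1u_2\cdots x_nu_{n+1}$, and call the resulting patterns $Q_1,\dots,Q_h$. Put
$$\Pi_n=@\,x_1\,@\,x_2\cdots @\,x_n\,@\ \#\,Q_1\,\#\,Q_2\cdots\#\,Q_h\,\#.$$

a) Suppose $\Pi_n(w)$ is well formed. Every variable occurs after a $\#$, so no $w_i$ contains $@$. The initial part of the pattern then forces each $w_i$ to be a single letter $\mathtt t$ or $\mathtt f$. The converse is immediate.

b) The lines are the words $Q_j(w)$. In every line, the position of a mark is that of the first $w_i$ carrying it. This excludes F1 and F2. If the three marks have strictly increasing positions, the cuts group the columns of our array into four nonempty blocks, the same in every line. The inserted letters are not pebbles, so the resulting array is legal. This excludes F3. $\square$

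Given $\Pi$ and $w$, call a variable $x_i$ *active* if it occurs in $\Pi$ and $w_i$ is nonempty. A *probe* chooses three distinct active variables and puts the marks $1,2,3$, respectively, on the first letters of their words.

**Lemma 14.** *Suppose $\tau$ does not tile the plane. There is a constant $b$ such that, whenever $\Pi(w)$ is unmarked and at least $b$ variables are active, some probe makes $\Pi(w)$ faulty.*

*Proof.* By Lemma 11, we can choose $b\ge3$ so that no legal array has width greater than $b$. Suppose that $N\ge b$ variables are active and that no probe gives a faulty word.

For an active $x_i$, call the first position of each substituted copy of $w_i$ an *$i$-position*. Different variables have disjoint sets of positions, and a probe does not change the division into lines.

Since F1 never holds, there is at least one line, and every line has an $i$-position for every active $x_i$. Since F2 never holds, the first $i$-positions of the different variables come in the same order in all lines. Cut every line just before these $N$ positions. This gives an array of width $N+1$.

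Grouping its columns into four blocks amounts to keeping three of the cuts. The result is, up to marks, the array examined in F3 for the corresponding probe, so it is legal. We thus have a legal array of width $N+1>b$, a contradiction. $\square$

## 6 Undecidability for Aperiodic Monoids

By Fact 1 and Lemma 12, we can compute a morphism $\gamma:A^*\to T_r$ that determines whether a word is well formed, unmarked or faulty. We apply these three adjectives also to the elements of $\gamma(A^*)$.

Define a second morphism $\delta:A^*\to T_4$, which ignores marks, by
$$\delta(\mathtt t)=\mathrm{diag}(1,1,0,1),\qquad \delta(\mathtt f)=\mathrm{diag}(1,0,1,1),$$
and by sending all other letters to the identity. Let
$$K_0=\{(\gamma(w),\delta(w)):w\in A^*\},\qquad K_1=\gamma(A^*)\times T_4,\qquad K_2=T_r\times T_4,$$
and let $K=\mathrm{St}(K_0,K_1,K_2)$. By Lemmas 5 and 6, $K$ is aperiodic and learnable.

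We write elements of $K$ as $(g,d,\ell)$, and call $g$ the *guard* and $d$ the *data*. An element is *open* if one of the following holds.

- **O1.** $\ell=0$, and $g$ is well formed and unmarked.
- **O2.** $\ell\le1$, and $g$ is well formed and faulty.

Define $\varphi(a,a')=(a,\beta)$, where $\beta$ is entry $(1,4)$ of the data of $a'$ if $a$ is open, and $\beta=0$ otherwise. Finally, let
$$M_\tau=M(K,\varphi).$$

**Theorem 15.** *The monoid $M_\tau$ is aperiodic, and its multiplication table is computable from $\tau$.*

*a) If $\tau$ does not tile the plane, expressions over $M_\tau$ are learnable in polynomial time from Evaluation and Equivalence queries.*

*b) If $\tau$ tiles the plane and expressions over $M_\tau$ are so learnable, then DNF formulas are learnable in polynomial time from Membership and Equivalence queries.*

*Proof.* Aperiodicity follows from that of $K$, and every step of the construction is effective.

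**Part a).** By Lemma 8 it suffices to learn a target $\varphi(E_1,E_2)$ on $K^n$. Every answer includes $E_1(z)$, so we can run the learner for $K$ on $E_1$.

Let $F(z)$ be entry $(1,4)$ of the data of $E_2(z)$. By Lemma 5, $F$ is a monotone DNF of polynomial size in the entries of the data of the variables. The target reveals $F(z)$ whenever $E_1(z)$ is open.

If $E_1(e,\dots,e)$ has level 2, then $E_1$ is never open, and learning $E_1$ is enough. Otherwise we find the set $I$ of variables occurring in $E_1$, as in Lemma 6. In this case all constants of $E_1$ have level at most 1. Replacing each constant by a $\gamma$-preimage of its guard turns $E_1$ into a pattern $\Pi$, which we use only in the analysis.

*Keys.* Call an assignment $z$ a *key* if $E_1(z)$ satisfies O2. A single key, with $z_i=(g_i,d_i,\ell_i)$, lets us evaluate $F$ on arbitrary data $d'_1,\dots,d'_n$. To do so, query the assignment
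$$z'_i=(g_i,d'_i,\max(1,\ell_i)).$$
These are elements of $K$. The value $E_1(z')$ has the same guard as $E_1(z)$ and has level at most 1, so it is open.

*Searching for a key.* Fix, for each element of $K_0$, a word that maps to it under $(\gamma,\delta)$. Suppose $E_1(z)$ satisfies O1. All variables in $I$ then have level 0, and we let $w_i$ be the word fixed for the value of $x_i$. The word $\Pi(w)$ is well formed and unmarked, since its image under $\gamma$ is the guard of $E_1(z)$.

The learner knows which variables are active. It tries each of the $O(n^3)$ probes with one Evaluation query, replacing three values by the level-0 images of the marked words. Probes preserve well-formedness, so a probe that makes $\Pi(w)$ faulty gives a key.

If no key is found, then by Lemma 14 fewer than $b$ variables are active. Hence the restriction $\rho$ of $z$ to $I$ has fewer than $b$ nonidentity values. There are only $O(n^b)$ such restrictions.

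For such a $\rho$, let $F_\rho$ be the monotone DNF obtained from $F$ by fixing the variables in $I$. We can evaluate $F_\rho$ anywhere. Indeed, $\rho$ makes $E_1$ open, and the other variables may take arbitrary values of level 2.

*The algorithm.* Until a key is found, we keep a list of restrictions $\rho$, initially empty, and run a learner from Fact 2 for each $F_\rho$. Once a key is found, we replace these learners by a single learner for $F$.

Let $h_1$ be the current hypothesis for $E_1$. On input $z$, our hypothesis has first component $h_1(z)$. Its second component is 0 if $h_1(z)$ is not open. If $h_1(z)$ is open, the second component is:

- the prediction of the learner for $F$, if a key is known;
- the prediction of the learner for $F_\rho$, if no key is known and $z$ extends a listed $\rho$;
- 0 in all other cases.

Let $z$ be a counterexample. If $h_1(z)\ne E_1(z)$, pass it to the learner for $E_1$. Otherwise $E_1(z)$ must be open, and the teacher has supplied $F(z)$. If the wrong prediction came from a DNF learner, pass the counterexample to that learner.

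In the remaining case no key is known and $z$ extends no listed restriction. If $z$ is not itself a key, run the search above. Either we obtain a key, or we add the restriction of $z$ to the list. The first event happens at most once and the second $O(n^b)$ times. So only polynomially many learners are started, and the total time is polynomial.

**Part b).** Let $\Phi$ be an unknown DNF formula on $n$ variables, where we may assume $n\ge3$. For $a\in A_0$, put $\bar a=(\gamma(a),\delta(a),0)$. The elements $\bar{\mathtt t}$ and $\bar{\mathtt f}$ are distinct, and we identify them with true and false. Let $E_1$ be the pattern $\Pi_n$ of Lemma 13 with each letter $a$ replaced by $\bar a$.

We claim that, for $z\in K^n$, the value $E_1(z)$ is open exactly when $z$ is boolean. A boolean assignment gives O1 by Lemma 13(a).

Conversely, suppose $E_1(z)$ is open. Every variable occurs in $E_1$, so every $z_i$ has level at most 1. Choose a word $w_i$ whose image under $\gamma$ is the guard of $z_i$. If $z_i$ has level 0, choose it so that also $\delta(w_i)$ is the data of $z_i$. The word $\Pi_n(w)$ is well formed. By Lemma 13, it is not faulty and each $w_i$ is a single letter $\mathtt t$ or $\mathtt f$. Hence O1 holds. All $z_i$ then have level 0 and all $w_i$ are unmarked, so $z$ is boolean.

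We next encode $\Phi$. Let $\epsilon_{ij}$ denote the matrix units of $T_4$. For $j=1,2,3$, put
$$\alpha_j=(e,\ \epsilon_{11}+\epsilon_{j,j+1}+\epsilon_{44},\ 1)\in K.$$
For a term of $\Phi$ whose positive and negative literals have index sets $P$ and $N$, form the expression
$$\alpha_1\Big(\prod_{i\in P}x_i\Big)\alpha_2\Big(\prod_{i\in N}x_i\Big)\alpha_3.$$
On a boolean assignment its data is $\epsilon_{11}+\epsilon_{44}+\epsilon_{14}$ if the term is true, and $\epsilon_{11}+\epsilon_{44}$ otherwise. Let $E_2$ be the product of these expressions over all terms. For boolean $z$, entry $(1,4)$ of the data of $E_2(z)$ is then $\Phi(z)$.

The expression $cE_1cE_2c$ over $M_\tau$ has length polynomial in $n$ and the size of $\Phi$. By (1), its value is
$$\begin{cases}(E_1(z),\Phi(z))&\text{if $z$ is boolean},\\ (E_1(z),0)&\text{if $z\in K^n$ is not boolean},\\ 0&\text{if } z\notin K^n.\end{cases}$$

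We can construct $E_1$ in polynomial time without knowing $\Phi$. So each Evaluation query to this target can be answered with at most one Membership query to $\Phi$.

Given a hypothesis $h$, submit to the teacher for $\Phi$ the boolean function that is true at $z$ exactly when $h(z)=(E_1(z),1)$. If the answer is Yes, we have learned $\Phi$. Otherwise the counterexample also refutes $h$, and we know its correct value. Thus a learner for $M_\tau$ yields a learner for DNF. $\square$

**Corollary 16.** *Assume that DNF formulas are not learnable in polynomial time from Membership and Equivalence queries. Then it is undecidable, given the multiplication table of a finite aperiodic monoid, whether its expressions are learnable in polynomial time from Evaluation and Equivalence queries.*

*Proof.* Under the assumption, $M_\tau$ is learnable if and only if $\tau$ does not tile the plane. Apply Fact 3. $\square$

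## 7 Submonoids and Morphic Images

We now turn to the preservation questions in Section 3 of [GTT06]. The main observation is that a larger monoid can always uncover what $\varphi$ hides. Write $M^0$ for $M$ with a new zero adjoined.

**Proposition 17.** *If $K$ is learnable, then for every $\varphi$ the monoid $M(K,\varphi)^0$ is both a submonoid and a morphic image of one learnable monoid. That monoid is aperiodic if $K$ is. The same holds for Evaluation queries alone.*

*Proof.* Let $K'=\mathrm{St}(K,K)$. Define $\varphi'((a,\ell),(a',\ell'))$ to be $\varphi(a,a')$ if $\ell=\ell'=0$. Otherwise let it be the pair $(a,a')$, regarded as a new value. By Lemma 6, $K'$ is learnable.

We show that $(K',\varphi')$ is learnable. A target $\varphi'(E_1,E_2)$ is determined by the level of $E_1E_2$ and the $K$-components of $E_1$ and $E_2$. Every answer shows this level, so we determine it as in Lemma 6. If it is always 0, no variable occurs and the target is constant. Otherwise, putting all variables at level 1 lets us evaluate both $K$-components anywhere, including at any counterexample. We learn them in parallel.

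By Lemma 8, $P_1=M(K',\varphi')$ is learnable. Identifying $K$ with the elements of level 0 makes $P_0=M(K,\varphi)$ a submonoid of $P_1$. By Lemma 6, $\mathrm{St}(P_0,P_1)$ is learnable.

The elements of level 0 in this stack, together with $(0,1)$, form a submonoid isomorphic to $M(K,\varphi)^0$. Sending every element of level 1 to $(0,1)$, and fixing the other elements, is a morphism onto this submonoid. All the constructions preserve aperiodicity. $\square$

**Theorem 18.** *For learning from Evaluation and Equivalence queries, there are a learnable aperiodic monoid $M$ and a monoid $N$, both a submonoid and a morphic image of $M$, such that $N$ is not learnable unless DNF is.*

*Proof.* Take a tile set $\tau$ that tiles the plane, let $N=M_\tau^0$, and apply Proposition 17. The targets in the proof of Theorem 15(b) contain every variable. Any query that uses the new zero is therefore answered by the new zero, and the same reduction works over $N$. $\square$

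For Evaluation queries alone we can remove the assumption. We first need a learner for the symmetric group $S_3$. The hashing technique in the next proof is standard in sparse Fourier algorithms; see, for example, [CI17].

**Lemma 19.** *Expressions over $S_3$ are learnable in polynomial time from Evaluation queries alone.*

*Proof.* Represent $S_3$ as $\mathbb F_3\times\mathbb F_2$, with product
$$(u,v)(u',v')=(u+(-1)^vu',\ v+v').$$
Write $x_i=(u_i,v_i)$ and $v=(v_1,\dots,v_n)$. The second component of the target is affine in $v$, so $n+1$ queries determine it. The first component has the form $f_0(v)+\sum_iu_if_i(v)$. Each $f_i$ is an $\mathbb F_3$-linear combination of at most $m$ characters $(-1)^{\alpha\cdot v}$, and can be evaluated with two queries. It remains to recover such a function
$$f(v)=\sum_{\alpha\in S}c_\alpha(-1)^{\alpha\cdot v},\qquad |S|\le m,\quad c_\alpha\neq0.$$

Let $q$ be least with $2^q>nm^2$, and identify $\mathbb F_{2^q}$ with $\mathbb F_2^q$. For $\theta\in\mathbb F_{2^q}$, let $B_\theta$ be the matrix of the $\mathbb F_2$-linear map $\alpha\mapsto\sum_j\alpha_j\theta^{j-1}$. Two distinct vectors have the same image for fewer than $n$ values of $\theta$. So some $B_\theta$ is injective on $S$.

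For any $\theta$ and $v$, evaluate $f(B_\theta^{\mathsf T}y+v)$ at all $y\in\mathbb F_2^q$. Since 2 is invertible in $\mathbb F_3$, Fourier inversion gives, for every $\beta\in\mathbb F_2^q$, the value
$$g_{\theta,\beta}(v)=\sum_{\alpha\in S,\ B_\theta\alpha=\beta}c_\alpha(-1)^{\alpha\cdot v}.$$

The number of $\beta$ with $g_{\theta,\beta}(0)\ne0$ equals $|S|$ if $B_\theta$ is injective on $S$, and is smaller otherwise. Choose $\theta$ to maximize this number. Each nonzero $g_{\theta,\beta}(0)$ is then a single coefficient $c_\alpha$, and the values of $g_{\theta,\beta}$ at the $n$ unit vectors give the bits of $\alpha$. $\square$

**Theorem 20.** *There are a monoid $M$ and a monoid $N$, both a submonoid and a morphic image of $M$, with the following properties. Expressions over $M$ are learnable in polynomial time from Evaluation queries alone. Learning expressions of length $O(n)$ over $N$ from Evaluation queries alone takes $n^{\Omega(\log n)}$ queries, regardless of computation time.*

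*Proof.* Let $K$ be $S_3$ with a new identity $e$ adjoined. This is the stack of the trivial subgroup and $S_3$, so by Lemmas 6 and 19 it is learnable from Evaluation queries. Let $\varphi(a,a')$ be *yes* if $a=e$ and $a'$ is a 3-cycle, and *no* otherwise. Take $N=M(K,\varphi)^0$, and take $M$ from Proposition 17.

Let $t=\lfloor\log_3n\rfloor$, and let $J=\{j_1<\dots<j_t\}\subseteq\{1,\dots,n\}$. Let $C_0$ be a constant 3-cycle, and define
$$C_i=C_{i-1}\,x_{j_i}\,C_{i-1}^2\,x_{j_i}^5\qquad(1\le i\le t).$$
On $K^n$, all values of $C_i$ lie in the alternating subgroup of $S_3$. The value is $C_{i-1}^2$ if $x_{j_i}$ is a transposition, and the identity of $S_3$ otherwise. So $C_t$ is a 3-cycle exactly when all variables indexed by $J$ are transpositions. Its length is $O(3^t)=O(n)$.

Consider the targets
$$E_J=c\Big(\prod_{i\notin J}x_i\Big)c\,C_t\,c.$$
Each contains every variable, so they all agree outside $K^n$. On $K^n$, by (1), $E_J$ is *yes* exactly when the variables indexed by $J$ are transpositions and all others equal $e$. These sets of assignments are nonempty and pairwise disjoint.

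A teacher who answers *no* on $K^n$ thus excludes at most one target per query. At least $\binom nt-1=n^{\Omega(\log n)}$ queries are needed. $\square$

The failure for submonoids is particular to expressions, since learnability of programs does pass to submonoids [GTT06].

The last case is that of morphic images under Equivalence queries alone. For $\kappa,y\in\{0,1\}^n$, let $G_\kappa(y)$ be 1 if $\kappa\cdot y\bmod 6\in\{3,4,5\}$, and 0 otherwise. Boneh et al. [BIP+18] propose this family as a weak pseudorandom function. If it is one, it is not PAC-learnable, and hence not learnable from Equivalence queries alone [Ang88].

**Proposition 21.** *Unless the functions $G_\kappa$ are learnable from Equivalence queries alone, learnability of expressions from Equivalence queries alone is not preserved by morphic images.*

*Proof.* We use the following results of [GTT06]. Abelian groups and monoids in **DA** are learnable from Equivalence queries alone, and this property is preserved by direct products and submonoids. Here an aperiodic monoid is in **DA** if $fsf=f$ whenever $f$ is idempotent and $s$ is a factor of $f$.

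Let $D=\{e,\epsilon_{12},\epsilon_{22},\epsilon_{23},\epsilon_{13},0\}\subseteq T_3$. Its idempotents are $e$, $\epsilon_{22}$ and $0$. The only factor of $e$ is $e$, and the only factors of $\epsilon_{22}$ are $e$ and $\epsilon_{22}$, so $D$ is in **DA**. Hence the submonoid
$$M=\{(0,e)\}\cup\big(\mathbb Z_6\times(D\setminus\{e\})\big)$$
of $\mathbb Z_6\times D$ is learnable from Equivalence queries.

Identify all elements $(g,0)$ with one another. Also identify $(g,\epsilon_{13})$ with $(g',\epsilon_{13})$ when $g,g'$ both lie in $\{0,1,2\}$ or both lie in $\{3,4,5\}$. This is a congruence, because the product of $\epsilon_{13}$ with any nonidentity element of $D$, on either side, is $0$.

Over the quotient, consider the expression
$$(0,\epsilon_{12})\Big(\prod_{\kappa_i=1}x_i\Big)(0,\epsilon_{23}).$$
At $x_i=(y_i,\epsilon_{22})$ it takes one of two values, according to $G_\kappa(y)$. Restricting hypotheses to these assignments, as in the proof of Theorem 15(b), turns a learner for the quotient into a learner for the functions $G_\kappa$. $\square$

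We do not know whether learnability is decidable when only one type of query is allowed, or when the monoid is required to be a group.

## References

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[BCG+96] N.H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

[Ben89] C.H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4):766–776, 1989.

[Ber66] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

[BIP+18] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D.J. Wu. Exploring crypto dark matter: new simple PRF candidates and their applications. In *Proc. Theory of Cryptography Conference*, 2018.

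[Car21] M.C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382, 2021.

[CI17] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *ACM Transactions on Algorithms*, 13(3), 2017.

[Dal99] V. Dalmau. A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning*, 35(3):207–224, 1999.

[DGK08] V. Diekert, P. Gastin, and M. Kufleitner. A survey on small fragments of first-order logic over finite words. *International Journal of Foundations of Computer Science*, 19(3):513–548, 2008.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. Conference on Learning Theory*, 2021. arXiv:2101.08303.

[GT09] R. Gavaldà and D. Thérien. An algebraic perspective on Boolean function learning. In *Proc. Algorithmic Learning Theory*, 2009.

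[GTT06] R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204(2):177–209, 2006.

[Lar25] A. Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

[LTV98] M. Li, J. Tromp, and P. Vitányi. Reversible simulation of irreversible computation. *Physica D*, 120:168–176, 1998. See Corollary 2 of arXiv:quant-ph/9703009.

[PS81] J.-É. Pin and H. Straubing. Monoids of upper triangular matrices. In *Semigroups (Szeged, 1981)*, Colloquia Mathematica Societatis János Bolyai 39, pages 259–272.

[Ste22] T.F. Sterkenburg. On characterizations of learnability with computable learners. arXiv:2202.05041, 2022.

[tC26] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
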